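# Sharp Second-Order Limits to Distribution-Free Inference for the Median Absolute Deviation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bahadur representations allow the sample median absolute deviation (MAD) to be treated as a sample mean, and they have been proposed as a basis for nonparametric confidence statements. We determine how far this can be taken when the level must hold for every distribution. Fix a reference distribution with a positive, continuously differentiable density near the median and the median ± MAD. Against local alternatives, the maximin power of one-sided distribution-free tests for the MAD falls short of the Gaussian power by $(C+o(1))\,n^{-1/3}(\log n)^{-1/6}$, with $C$ explicit. The loss is the same if the level is required only over a Hölder ball of densities with exponent $p<2/3$. For $2/3\le p<1$ its exact order is $n^{-p/2}(\log n)^{-(1+p)/2}$. If a distribution-free test may be tuned to the alternative, the worst-case loss has exact order $n^{-2/5}$. Two-sided tests need lose only $n^{-1/2+\delta}$, for any $\delta>0$. The lower bounds cover all procedures. The tests attaining them are randomized and depend on the reference distribution.

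*AMS Subject Classification:* Primary 62G10, Secondary 62G15, 62G20

*Key words and phrases:* Median absolute deviation; Bahadur representation; Distribution-free test; Deficiency; Sharp constant.

## 1 Introduction

The MAD is the usual robust companion of the median. For the median, exact nonparametric inference costs almost nothing. The randomized one-sided sign test keeps its level under every distribution, is uniformly most powerful, and has Gaussian power up to a Berry–Esseen error $O(n^{-1/2})$. For the MAD, Mazumder and Serfling (2009) proved strong and weak Bahadur representations under pointwise differentiability conditions. In their Remark 5(ii) they proposed to build on these a theory of nonparametric confidence intervals parallel to that for the median. We find the exact point at which the parallel fails.

For a distribution function $F$, put $\mathrm{Med}(F)=\inf\{x:F(x)\ge1/2\}$, and let $\mathrm{MAD}(F)$ be the median of $|X-\mathrm{Med}(F)|$ for $X\sim F$. Let $F_0$ have median $\nu$ and MAD $\zeta$. For $j=-1,0,1$ write $x_j=\nu+j\zeta$ and $f_j=F_0'(x_j)$, assumed positive. With $G'=f_{-1}+f_1$ and $\beta=f_{-1}-f_1$, the influence functions of the median and the MAD are

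$$\psi_0(x)=\frac{1/2-\mathbf 1\{x\le\nu\}}{f_0},\qquad \sigma\psi_1(x)=\frac{1/2-\mathbf 1\{x_{-1}<x\le x_1\}+\beta\psi_0(x)}{G'},$$

where $\sigma>0$ is determined by $\int\psi_1^2\,dF_0=1$. If $F_0$ is continuous near and twice differentiable at the $x_j$, the strong representation for the sample MAD is

$$\mathrm{MAD}_n-\zeta=\frac\sigma n\sum_{i=1}^n\psi_1(X_i)+O\big(n^{-3/4}(\log n)^{3/4}\big)\quad\text{a.s.}\tag{1}$$

(Our sign for the $\beta$ term follows equations (18)–(19) of Mazumder and Serfling; their (7) displays the opposite one.)

The order-statistic recipe for the median does not remain distribution-free. Let $n\ge3$ be odd, let $W_{j:n}$ be the ordered absolute deviations from the sample median, and take $F=(\frac12+\eta)N(0,\delta^2)+(\frac12-\eta)N(M,1)$. As $\delta\to0$, $\mathrm{MAD}(F)\to0$. For small $\eta$ and large $M$, however, the sample median comes from the second component with probability near $1/2$, and then $W_{2:n}$ does not tend to zero. So for every $j\ge2$ the lower limit $W_{j:n}$ has confidence coefficient at most $1/2$.

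We therefore optimize over all procedures. The following heuristic explains the answer. The density may have ripples on the scale $n^{-1/2}$, on which the median is uncertain. A ripple of frequency $\omega\sqrt n$ and signal-to-noise ratio $\lambda$ moves the MAD by about $n^{-1/4}\lambda\omega^{-1/2}$ standard errors. Once $\omega^2$ is of order $\log n$, uncertainty about the median hides the phase of the ripple. Only its energy can then be detected, and this gives a $\chi^2$ divergence of about $\lambda^4/\omega$. The largest difference between these two quantities is of order $n^{-1/3}\omega^{-1/3}$.

Section 2 states and discusses the results. Section 3 localizes the problem. The lower bounds are proved in Section 4 and the upper bounds in Section 5.

## 2 Lower Bounds and Their Attainment

Throughout, the reference distribution satisfies the following condition.

(**S⁺**) $F_0$ is twice continuously differentiable, with positive first derivative, on disjoint compact intervals $\mathcal U_j$ having $x_j$ as interior points, $j=-1,0,1$.

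Put

$$\varrho=\int\psi_0\psi_1\,dF_0,\qquad \tau^2=\frac1{4f_0^2}-\varrho^2,\qquad \Lambda=\frac{G'+\beta^2/f_0}{(\sigma G')^2}.$$

Here $\tau^2$ is the conditional variance of the median given the MAD in their joint limit law. It is positive because $\psi_1$ jumps at $x_{\pm1}$ and $\psi_0$ does not.

Let $\Phi$ and $\phi$ be the standard normal distribution function and density. Fix $\alpha\in(0,1)$ and $h>0$, put $z=\Phi^{-1}(1-\alpha)$, and define

$$\mathcal B_n=\{F\ll F_0:|dF/dF_0-1|\le n^{-1/2}\log n\},\qquad \mathcal A_n=\{F\in\mathcal B_n:\mathrm{MAD}(F)\ge\zeta+h\sigma n^{-1/2}\}.$$

For a class $\mathcal F$, let $\mathcal T_n(\mathcal F)$ consist of the randomized tests $T$ based on $n$ i.i.d. observations such that $E_FT\le\alpha$ whenever $F\in\mathcal F$ and $\mathrm{MAD}(F)\le\zeta$. Representation (1) suggests power $\Phi(h-z)$ against $\mathcal A_n$. Define the *loss* $e_n(\mathcal F)$ by

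$$\sup_{T\in\mathcal T_n(\mathcal F)}\ \inf_{F\in\mathcal A_n}E_FT=\Phi\big(h-z-e_n(\mathcal F)\big).$$

Let $\mathcal F_{\rm all}$ be the class of all distributions. For $0<p<1$, write $[\,\cdot\,]_p$ for the Hölder seminorm, and let $\mathcal F_p$ consist of the distributions having on each $\mathcal U_j$ a density $f$ with $[f]_p\le H$. Here $H$ is any fixed number exceeding the corresponding seminorms of $F_0'$. Finally, put

$$r_n=n^{-1/3}(\log n)^{-1/6},\qquad C_0=\frac9{4\pi}\Big(2\sqrt{6\pi}\,\Lambda^2\tau^2\Big)^{1/3}.$$

**Theorem 1** *Exact loss. Under* (**S⁺**), *for $\mathcal F=\mathcal F_{\rm all}$ and for $\mathcal F=\mathcal F_p$ with $0<p<2/3$,*

$$e_n(\mathcal F)=\big(C_0h^{1/3}+o(1)\big)\,r_n,\quad n\to\infty.$$

**Theorem 2** *Smoother classes. Under* (**S⁺**), *for $2/3\le p<1$,*

$$e_n(\mathcal F_p)\asymp n^{-p/2}(\log n)^{-(1+p)/2},\quad n\to\infty.$$

**Theorem 3** *Power envelope. Let $\pi_n^*(F)=\sup\{E_FT:T\in\mathcal T_n(\mathcal F_{\rm all})\}$, and define $e_n^*$ by $\inf_{F\in\mathcal A_n}\pi_n^*(F)=\Phi(h-z-e_n^*)$. Under* (**S⁺**),

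$$e_n^*\asymp n^{-2/5},\quad n\to\infty.$$

**Theorem 4** *Two-sided tests. Assume* (**S⁺**), *and let $\delta>0$ and $z'=\Phi^{-1}(1-\alpha/2)$. For all large $n$ there is a test with $E_FT\le\alpha$ for every $F$ having $\mathrm{MAD}(F)=\zeta$, and with*

$$E_FT\ge\Phi(h-z')+\Phi(-h-z')-n^{-1/2+\delta}$$

*for every $F\in\mathcal B_n$ having $|\mathrm{MAD}(F)-\zeta|\ge h\sigma n^{-1/2}$.*

Two consequences follow at once. For the first, apply Theorem 1 to the test $\mathbf 1\{\underline\zeta_n>\zeta\}$. For the second, compare Theorems 1 and 3.

**Corollary 5** *(Confidence limits) Assume* (**S⁺**). *If $P_F(\underline\zeta_n\le\mathrm{MAD}(F))\ge1-\alpha$ for all $F$, then*

$$\sup_{F\in\mathcal A_n}P_F\big(\underline\zeta_n\le\mathrm{MAD}(F)-h\sigma n^{-1/2}\big)\ge\Phi\big(z-h+(C_0h^{1/3}+o(1))r_n\big).$$

**Corollary 6** *(No uniformly most powerful test) Under* (**S⁺**), *every sequence $T_n\in\mathcal T_n(\mathcal F_{\rm all})$ satisfies*

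$$\sup_{F\in\mathcal A_n}\big[\pi_n^*(F)-E_FT_n\big]\ge\big(\phi(h-z)\,C_0h^{1/3}+o(1)\big)r_n.$$

**Remark 7** *Interpretation and scope.* (i) A Gaussian test of a mean reaches the power in Theorem 1 with $n(1-e_n/h)^2$ observations. The deficiency in the sense of Hodges and Lehmann (1970) is thus asymptotic to $2C_0h^{-2/3}n^{2/3}(\log n)^{-1/6}$.

(ii) For symmetric $F_0$ we have $\Lambda\tau=4f_1/f_0$, which gives $C_0\approx3.19$ at the normal. In this case the median drops out of (1), and if it were known the sign test would apply to $|X_i-\nu|$. The loss is caused by a nuisance parameter that has no effect at first order.

(iii) The lower bounds use only distributions that satisfy (**S⁺**) themselves and have $dF/dF_0\to1$ uniformly. So (1) holds for each of them. By Lemma 13 the bounds persist if the level exceeds $\alpha$ by an amount of smaller order than the loss. Studentizing or bootstrapping cannot evade them.

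(iv) Replacing $\psi_1$ by $-\psi_1$ in the proofs gives the same results for the hypothesis $\mathrm{MAD}(F)\ge\zeta$.

(v) Our tests serve to show that the bounds are sharp. They use $F_0$, and the test for Theorem 1 also uses $h$. We do not prove that one test is second-order optimal at every $F_0$, and we make no claim about accuracy at moderate $n$. □

**Remark 8** *Relation to earlier work.* (i) The representations of Hall and Welsh (1985) and Mazumder and Serfling (2009), and the bootstrap versions of Liu, Liu and Hu (2018), concern one fixed distribution. So does the justification of the Wald intervals of Arachchige and Prendergast (2019), who also report undercoverage of the order-statistic recipe in simulations. We know of no published second-order lower bound for inference on the MAD.

(ii) For means, finite-sample validity is compatible with first-order efficiency under support restrictions; see Romano and Wolf (2000) and Zhu and Duchi (2026). Goldman and Kaplan (2018) bound the coverage error of particular intervals for interquantile ranges under smoothness assumptions. The impossibility results of Hirano and Porter (2012) concern points at which the functional is not differentiable, whereas the MAD is differentiable at $F_0$.

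(iii) Several tools are borrowed. Pairing a $\chi^2$ mixture bound with a quadratic statistic to get a sharp constant comes from minimax signal detection (Ermakov, 1990; Ingster and Suslina, 2003). The kernel $K$ in Section 5 is a deconvolution kernel (Stefanski and Carroll, 1990). Our preliminary check on the data is in the spirit of Berger and Boos (1994) and Romano and Wolf (2000). Jittering Poisson counts follows Brown *et al.* (2004). □

## 3 Localization

Take $\nu=0$. Let $\gamma>0$ be small, chosen after all other constants, and put

$$L=n^\gamma,\qquad\varepsilon=(\Lambda\tau)^{1/2}n^{-1/4},\qquad J=\int\phi^2=\frac1{2\sqrt\pi}.$$

We write $O^*(b_n)$ for a quantity bounded in absolute value by $n^{K_0\gamma}b_n$ for large $n$, with $K_0$ an absolute constant. Thus $O^*(n^{-1/2})$ is of smaller order than each rate in Theorems 1–4. A quantity is *negligible* if it is $O(n^{-i})$ for every $i$, and an event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. All bounds are uniform over the distributions considered. Fourier transforms are $\hat f(\xi)=\int e^{-\mathrm i\xi s}f(s)\,ds$.

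*Poisson sampling.* Let $n^\pm=n\pm n^{1/2}\log n$. A Poisson variable with mean $n^+$ is at least $n$ w.o.p., and one with mean $n^-$ is at most $n$ w.o.p. Hence a test based on $n$ observations yields one based on a Poisson process with mean measure $n^+F$. Likewise a test for mean measure $n^-F$ yields one based on $n$ observations. If we accept whenever points are lacking, rejection probabilities decrease, and only negligibly.

Replacing $n$ by $n^\pm$ changes $h$ by $O^*(n^{-1/2})$ and the radius of $\mathcal B_n$ by a factor $1+o(1)$. Our lower bounds use radius $o(n^{-1/2}\log n)$, and our upper bounds hold on the ball $\mathcal B_n'$ of doubled radius. So we may assume from now on that we observe a Poisson process $\Pi$ with mean measure $nF$, where $n$ is real.

*Windows and cells.* The three *windows* are $\mathcal W_j=\{x_j+\tau s/\sqrt n:-L<s\le L\}$. Their complement consists of four intervals $\mathcal C$, the *cells*, whose $F_0$-masses have positive limits. Put $\psi_2=(\psi_0-\varrho\psi_1)/\tau$. Then $\psi_1,\psi_2$ are centered and orthonormal under $F_0$, and constant on cells. Also $\psi_1(x)=\text{const}+\sum_jc_j\mathbf 1\{x>x_j\}$, where

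$$c_{\pm1}=\pm\frac1{\sigma G'},\qquad c_0=\frac\beta{\sigma G'f_0},\qquad\sum_jc_jf_j=0,\qquad\sum_jc_j^2f_j=\Lambda.\tag{2}$$

For a finite measure $\mu$, let $\mu_j$ be its restriction to $\mathcal W_j$, written in the coordinate $s$. Define

$$D_\mu=\frac{\sum_jc_j\mu_j}{\varepsilon\sqrt n},\qquad\rho_\mu=\frac{\sum_jc_j^2\mu_j}{\varepsilon^2n},\qquad S_\mu(s)=\frac1{\sqrt n}\int\psi_1\Big(x-\frac{\tau s}{\sqrt n}\Big)\mu(dx)\quad(|s|\le L),$$

and extend $S_\mu$ as a constant on each side of $[-L,L]$. Then $dS_\mu=-\varepsilon D_\mu$. For $\mu=nF$ we write $\bar D$, $\rho$ and $g$ for these three objects.

Call $\mu$ *$t$-regular* if, for all $j$, all intervals $I\subset(-L,L]$ and all cells $\mathcal C$,

$$\big|\mu_j(I)-\sqrt n\,\tau f_j|I|\big|\le tL^3\big(n^{1/4}|I|^{1/2}+1\big),\qquad|\mu(\mathcal C)-nF_0(\mathcal C)|\le t\sqrt n\log^2n.\tag{3}$$

Call $F$ *regular* if $nF$ is 2-regular. By (2), every 3-regular $\mu$ satisfies, for such $I$,

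$$D_\mu(I)=O^*\big(|I|^{1/2}+n^{-1/4}\big),\qquad\rho_\mu(I)-|I|=O^*\big(n^{-1/4}|I|^{1/2}+n^{-1/2}\big).\tag{4}$$

In particular, $S_\mu$ has oscillation $O^*(n^{-1/4})$ on the whole line.

With independent uniform variables $U_{\mathcal C}$ on $(-1/2,1/2)$, define

$$Z_i=n^{-1/2}\sum_{\mathcal C}\psi_i(\mathcal C)\big[\Pi(\mathcal C)+U_{\mathcal C}-nF_0(\mathcal C)\big],\quad i=1,2.$$

These are independent of the points in the windows. Put $\theta_F=E_FZ_2$ and $s_F=\sqrt n\,\mathrm{Med}(F)/\tau$.

**Lemma 9** *(i) If $nF$ is $t$-regular with $1/2\le t\le2$, then $\Pi$ is $(t+1/2)$-regular w.o.p.*

*(ii) The probability that $\Pi$ is 1-regular tends to zero uniformly over nonregular $F$.*

PROOF. (i) Consider the cells and the intervals with endpoints on a grid of mesh about $1/n$. By Bernstein's inequality and a union bound, w.o.p. each count with mean $\lambda$ deviates by at most $(\sqrt\lambda+\log n)\log n$. This is of smaller order than its tolerance in (3). Any other interval lies between two grid intervals, the inner one possibly empty, whose lengths differ by $O(1/n)$.

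(ii) Some count has mean $\lambda$ with $|\lambda-\lambda_0|>2d$, where $\lambda_0$ is its nominal value in (3) and $d$ its tolerance for $t=1$. By Chebyshev's inequality, it falls within $d$ of $\lambda_0$ with probability at most $4\lambda/(\lambda-\lambda_0)^2\le\lambda_0/d^2+2/d\to0$. □

**Lemma 10** *For regular $F$, both $s_F$ and $\theta_F$ are $O(\log^2n)$, and the following hold.*

*(i) $\theta_F=s_F-\varrho\,g(s_F)/\tau+O^*(n^{-1/4})$.*

*(ii) If $\mathrm{MAD}(F)\le\zeta$, then $g(s_F)\le O^*(n^{-1/2})$. If $\mathrm{MAD}(F)\ge\zeta$, then $-g(s_F)\le O^*(n^{-1/2})$. If $F$ is continuous on the windows, then $\mathrm{MAD}(F)\le\zeta$ exactly when $g(s_F)\le0$.*

*(iii) For every $F\in\mathcal B_n'$, the measure $nF$ is $\frac12$-regular, $\bar D$ has density $O^*(n^{-1/4})$, and uniformly in $s$,*

$$g(s)=\sqrt n\,(\mathrm{MAD}(F)-\zeta)/\sigma+O^*(n^{-1/2}).$$

PROOF. By (3), $F(\tau s/\sqrt n)=F(0)+n^{-1/2}[\tau f_0s+O^*(n^{-1/4})]$ for $|s|\le L$, and $F(0)=1/2+O(n^{-1/2}\log^2n)$. So the median lies in $\mathcal W_0$, and

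$$\tau s_F=\sqrt n\int\psi_0\,dF+O^*(n^{-1/4})=O(\log^2n).$$

Also $\theta_F=O(\log^2n)$ by (3). Since $F-F_0$ gives mass $O^*(n^{-3/4})$ to each subinterval of a window, $\sqrt n\int\psi_2\,dF=\theta_F+O^*(n^{-1/4})$. Further, $\sqrt n\int\psi_1\,dF=g(0)=g(s_F)+O^*(n^{-1/4})$. As $\psi_0=\varrho\psi_1+\tau\psi_2$, (i) follows.

With $x=\mathrm{Med}(F)$, we have

$$\sigma G'n^{-1/2}g(s_F)=\tfrac12-F\big((x-\zeta,x+\zeta]\big)+\beta\big(\tfrac12-F(x)\big)/f_0.\tag{5}$$

Atoms in the windows have mass $O^*(1/n)$, so (5) gives (ii).

In (iii), $F$ has density $f_j+O(Ln^{-1/2})$ on $\mathcal W_j$. This gives the first two claims and shows that $g$ has oscillation $O^*(n^{-1/2})$, with $g(0)=O(\log n)$. The function $t\mapsto F((x-t,x+t])$ has slope $G'+O^*(n^{-1/2})$ while $x\pm t\in\mathcal W_{\pm1}$. Now (5) gives the last claim. □

**Lemma 11** *For regular $F$, the law of $(\Pi(\mathcal C)+U_{\mathcal C})_{\mathcal C}$ is within $O^*(n^{-1/2})$ in total variation of $\bigotimes_{\mathcal C}N(nF(\mathcal C),nF_0(\mathcal C))$. Hence the law of $(Z_1,Z_2)$ is within $O^*(n^{-1/2})$ of the normal law with the same mean and identity covariance.*

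PROOF. Consider a jittered Poisson variable with mean $\lambda$. By Stirling's formula, its density is $1+O(\lambda^{-1/2}\log^3\lambda)$ times the $N(\lambda,\lambda)$ density on $|x-\lambda|\le\lambda^{1/2}\log\lambda$. Both laws give negligible mass to the complement. Multiplying a normal variance by $1+\eta$ costs $O(|\eta|)$ in total variation. Finally, the Gram matrix of $\psi_1,\psi_2$ over the cells differs from the identity by $O^*(n^{-1/2})$. □

## 4 Proof of the Lower Bounds

Let $|y|\le h+1$ and $|\theta|\le(\log n)^{3/4}$. Let $k$ be smooth and supported in $(-L,L)$, with $|k|,|k'|\le1$. Define $u_k$ to vanish off the windows, and on them put

$$u_k(x_j+\tau s/\sqrt n)=c_jk'(s)/(\varepsilon\sqrt n).$$

Let $w$ be smooth with $0\le w\le1$ and $|w'|\le2\sqrt n$, equal to 0 on the windows and to 1 at distance at least $n^{-1/2}$ from them. Let $F_{y,\theta,k}$ be the distribution proportional to

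$$\big[1+n^{-1/2}(y\psi_1+\theta\psi_2)w+u_k\big]F_0.\tag{6}$$

Lemma 12 below shows that, up to a margin $\eta_n=O^*(n^{-1/2})$, the choice $y=\varepsilon k(\theta)$ gives a null distribution and $(y,k)=(h,0)$ gives an alternative. It also lets us work in the experiment $\mathcal G$ that consists of three independent observations: $Z_1\sim N(y,1)$, $Z_2\sim N(\theta,1)$, and a Poisson process on the windows with mean measure $n(1+u_k)F_0$.

We mix over alternatives, and over null pairs $(\theta,k)$ having a common value $k(\theta)=k_*$. Let $\mathbb P$ and $\mathbb Q$ be the respective mixture laws of the last two observations. Put $R=d\mathbb Q/d\mathbb P$ and

$$\chi^2=E_{\mathbb P}(R-1)^2,\qquad\chi_3=E_{\mathbb P}\min\{|R-1|^2,|R-1|^3\}\le\chi^2.$$

If $\chi^2\to0$, Lemma 13 with $d=h-\varepsilon k_*+2\eta_n$ shows that the loss is at least

$$\varepsilon k_*-(1+o(1))\frac{\chi^2}{2h}-C\chi_3+O^*(n^{-1/2}).\tag{7}$$

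**Proof of Theorem 1, lower bound.** Fix $\varsigma\in(0,1)$ and $a>1/(6\varsigma^2)$, and put $\omega=(a\log n)^{1/2}$. Fix a smooth even $b\not\equiv0$ with $0\le b\le1$ and compact support in $\{|\xi|>1\}$. Define a Schwartz function $k_0$ by $\hat k_0(\xi)=|\xi|^{-4/3}b(\xi)$, and let

$$k(s)=\lambda k_0(\omega s),\qquad\lambda=\big(\varepsilon h/(J\omega)\big)^{1/3}.$$

Cut $k$ off smoothly between $|s|=L/4$ and $|s|=L/2$. This changes every quantity below negligibly, and we suppress it.

Under both hypotheses let $\theta\sim N(0,\varsigma^2/(1-\varsigma^2))$, so that the posterior variance given $Z_2$ is $\varsigma^2$. Under the null use the function $k(\cdot-\theta)$, so that $k_*=k(0)$. The values $|\theta|>(\log n)^{3/4}$ have negligible probability; for them use the zero function in $\mathcal G$, with the same $y$.

We have $[k']_p=O^*(n^{-1/12})$. By Lemma 12(ii), the null distributions therefore lie in $\mathcal F_p$ if $p<2/3$. Also $\|k'\|_2^2=O^*(n^{-1/6})$, so $e^{-\varsigma^2\omega^2}\|k'\|_2^2=o(r_n)$. Inserting Lemma 14 into (7) gives

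$$e_n(\mathcal F)\ge\varepsilon^{4/3}\Big(\frac h{J\omega}\Big)^{1/3}\frac1{2\pi}\int|\xi|^{-4/3}\Big(b-\frac{b^4}{4\varsigma}\Big)d\xi+o(r_n).$$

Here

$$\varepsilon^{4/3}\big(h/(J\omega)\big)^{1/3}=\big(2\sqrt\pi\,h\Lambda^2\tau^2\big)^{1/3}a^{-1/6}\,r_n.\tag{8}$$

Divide by $r_n$ and let $n\to\infty$. Then let $b\uparrow\mathbf 1\{|\xi|>1\}$, $\varsigma\to1$ and $a\to1/6$. The integral tends to $6\cdot\frac34$, so $\liminf e_n(\mathcal F)/r_n\ge C_0h^{1/3}$. □

**Proof of Theorem 2, lower bound.** Use the same construction with $a=\varsigma^{-2}$ and $\lambda=c\,n^{1/4-p/2}\omega^{-1-p}$. For small $c>0$, Lemma 12(ii) applies. Now $\varepsilon k(0)\asymp n^{-p/2}\omega^{-1-p}$, while Lemma 14 gives $\chi^2=O(n^{1-2p}\omega^{-3-4p})+O^*(n^{-1/2})$. For $p\ge2/3$ this is $o(\varepsilon k(0))$, and (7) completes the proof. □

**Proof of Theorem 3, lower bound.** Use the single alternative $\theta=0$, so that (7) bounds $e_n^*$. Let $k_0$ now be odd, smooth and compactly supported, with $k_0(1)=1$. Put $\lambda=cn^{-1/10}$ and $k(s)=\lambda^{3/2}k_0(s/\lambda)$. Mix the null pairs $(\lambda,k)$ and $(-\lambda,-k)$ equally. Then $k_*=\lambda^{3/2}$. By the Poisson identity (9) below and its Gaussian counterpart,

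$$\chi^2=\cosh\Big(\lambda^2+n\int u_k^2\,dF_0\Big)-1\le C\lambda^4.$$

So (7) is at least $[(\Lambda\tau)^{1/2}c^{3/2}-C'c^4+o(1)]\,n^{-2/5}$, with $C'$ free of $c$. Take $c$ small. □

It remains to prove the three lemmas just used.

**Lemma 12** *There are $\eta_n=O^*(n^{-1/2})$ and $c_*=c_*(F_0,H,p)>0$ such that, for large $n$ and all parameters allowed in (6), the following hold.*

*(i) $F_{h+\eta_n,\theta,0}\in\mathcal A_n$ and $\mathrm{MAD}(F_{\varepsilon k(\theta)-\eta_n,\theta,k})\le\zeta$.*

*(ii) $F_{y,\theta,k}\in\mathcal F_p$ if $[k']_p\le c_*n^{1/4-p/2}$.*

*(iii) For each test based on $\Pi$ there is a test in $\mathcal G$ with the same rejection probabilities up to $O^*(n^{-1/2})$.*

PROOF. On $\mathcal W_j$ we have $F_0'=f_j+O^*(n^{-1/2})$. Direct integration using (2) shows that (6) has mass $1+O^*(1/n)$, that $F=F_{y,\theta,k}$ is regular, and that

$$g(s)=y-\varepsilon k(s)+O^*(n^{-1/2}),\qquad\theta_F=\theta+O^*(n^{-1/2}).$$

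Lemma 10(iii) gives the first claim in (i). If $|y|\le2\varepsilon$, Lemma 10(i) gives $s_F=\theta+O^*(n^{-1/4})$, whence $g(s_F)=y-\varepsilon k(\theta)+O^*(n^{-1/2})$. Lemma 10(ii) then gives the second claim.

For (ii), the middle term of (6) is $O^*(n^{-1/2})$ and has derivative $O(\log n)$, so its Hölder seminorm tends to zero. The last term tends to zero uniformly and has seminorm $O(n^{p/2-1/4}[k']_p)$.

For (iii), omitting the normalization of (6) changes the law of $\Pi$ by $O^*(n^{-1/2})$ in total variation. On the cells, the process can be generated from the one with $w\equiv1$: keep a point $x$ with probability $w(x)$, and add an independent Poisson process with mean measure $n(1-w)F_0$. When $w\equiv1$ the four cell counts are sufficient for $(y,\theta)$, and rounding recovers them from the jittered counts. Replace the latter by the Gaussian vector of Lemma 11. In that shift family $(Z_1,Z_2)$ is sufficient, and its law is within $O^*(n^{-1/2})$ of its law in $\mathcal G$. □

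**Lemma 13** *Let $d$ lie in a compact subset of $(0,\infty)$. A test with rejection probability at most $\alpha+\eta$ under $N(0,1)\otimes\mathbb Q$, where $\eta\ge0$, has power under $N(d,1)\otimes\mathbb P$ at most*

$$\Phi(d-z)+\phi(d-z)\frac{\chi^2}{2d}+C(\chi_3+\eta).$$

PROOF. Put $\lambda_*=\phi(z-d)/\phi(z)$ and $\Psi(x)=\int(\phi(t-d)-\lambda_*x\phi(t))^+dt$. The power is at most $\lambda_*(\alpha+\eta)+E_{\mathbb P}\Psi(R)$. We have

$$\Psi(1)=\Phi(d-z)-\lambda_*\alpha,\qquad\Psi''(x)=\frac{\lambda_*}{xd}\,\phi\Big(z+\frac{\log x}d\Big).$$

So $\Psi''(1)=\phi(d-z)/d$, and $\Psi''$ and $\Psi'''$ are bounded on $(0,\infty)$. Expand about 1 and use $E_{\mathbb P}R=1$. □

**Lemma 14** *For the normal mixture in the proof of Theorem 1, with any amplitude $\lambda$ such that $\|k'\|_2^2=O^*(n^{-1/6})$,*

$$\chi^2\le e^{-\varsigma^2\omega^2}\|k'\|_2^2+\frac J{4\pi\varsigma}\int|\xi\hat k(\xi)|^4d\xi+O^*(n^{-1/2}),\qquad\chi_3=o(\chi^2)+O(n^{-1/2}).$$

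PROOF. Write $u_\theta=u_{k(\cdot-\theta)}$, and let $R_\theta=\exp\{\int\log(1+u_\theta)\,d\Pi-n\int u_\theta\,dF_0\}$ be the likelihood ratio of the window process. Then $R$ is the average of $R_\theta$ over the posterior of $\theta$ given $Z_2$, and

$$E_{\mathbb P}R_\theta R_{\theta'}=\exp\Big(n\int u_\theta u_{\theta'}\,dF_0\Big).\tag{9}$$

By (2), the exponent is $\Gamma(\theta-\theta')+O^*(n^{-1/2})$, where $\Gamma(t)=\int k'(s)k'(s+t)\,ds=O^*(n^{-1/6})$. Let $\theta,\theta'$ be conditionally independent draws from the posterior, so that $\theta-\theta'\sim N(0,2\varsigma^2)$. Then

$$\chi^2=E\,\Gamma(\theta-\theta')+\tfrac12E\,\Gamma(\theta-\theta')^2+O^*(n^{-1/2}).$$

Now $\hat\Gamma=|\xi\hat k|^2$ vanishes on $[-\omega,\omega]$. The first term equals $(2\pi)^{-1}\int\hat\Gamma e^{-\varsigma^2\xi^2}d\xi\le e^{-\varsigma^2\omega^2}\|k'\|_2^2$. For the second, bound the density of $\theta-\theta'$ by $J/\varsigma$ and use Plancherel's theorem.

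Under $\mathbb P$, $\log R_\theta$ has mean and variance $O^*(n^{-1/6})$ and jumps $O(n^{-1/4})$. By Bernstein's inequality, $|\log R_\theta|\le n^{-1/20}$ w.o.p. Also $E_{\mathbb P}R_\theta^{40}=\exp\{O(n\int u_\theta^2dF_0)\}=O(1)$. Hence $E_{\mathbb P}|R_\theta-1|^{20}=O(1/n)$, and by Jensen's inequality the same holds for $R$. Splitting at $|R-1|=n^{-1/40}$ gives $\chi_3\le n^{-1/40}\chi^2+O(n^{18/40-1})$. □

## 5 Proof of the Upper Bounds

Each test below rejects when $\Pi$ is 1-regular and a statistic exceeds a critical value. By Lemma 9(ii), for large $n$ the level needs checking only at regular $F$. By Lemmas 9(i) and 10(iii), the regularity requirement has a negligible effect on power over $\mathcal B_n'$.

So let $F$ be regular. By Lemma 11, at a cost $O^*(n^{-1/2})$ in probabilities, we may take $Z=Z_1-EZ_1$ and $Z_2-\theta_F$ to be standard normal, independent of each other and of the windows. Expectations below refer to this model. The observable process $S(s)=S_\Pi(s)+n^{-1/2}\sum_{\mathcal C}\psi_1(\mathcal C)U_{\mathcal C}$ decomposes as

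$$S(s)=Z+g(s)+W(s).$$

Here $W$ is centered and depends only on the windows, and $\sup|W|=O^*(n^{-1/4})$ w.o.p. by Lemma 9(i).

Our remainder terms are polynomially bounded in $n$, $|Z_2|$ and the number of window points, so events of negligible probability do not affect their moments. If such a term $R$ is independent of $Z$ and $|R|\le o(1)$ w.o.p., then for fixed $x$ Taylor's theorem gives

$$P(Z+R>x)=\Phi(-x)+\phi(x)\Big[ER+\frac x2ER^2\Big]+o(ER^2)+O(1/n).\tag{10}$$

We use a linear statistic for low frequencies and a quadratic one for high frequencies. Fix a smooth even $b_0$ with $0\le b_0\le1$, vanishing near 0 and equal to 1 for $|\xi|\ge1$.

*The linear statistic.* For $\omega=(a\log n)^{1/2}$, define $P$ and $K$ by

$$\hat P(\xi)=1-b_0(\xi/\omega)^2,\qquad\hat K(\xi)=e^{\xi^2/2}\hat P(\xi).$$

Then $\int K=1$, $K*\phi=P$, and $\|K\|_1\le C(\|\hat K\|_2+\|\hat K'\|_2)=O^*(n^{a/2})$. Therefore

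$$K*S(Z_2)=Z+g(\theta_F)+A,\qquad A=O^*(n^{a/2-1/4})\ \text{w.o.p.},\qquad EA=(P*g-g)(\theta_F),\tag{11}$$

with $A$ independent of $Z$. For $F\in\mathcal B_n'$, Lemma 10(iii) gives $EA=O^*(n^{-1/2})$.

*The quadratic statistic.* Put $\Omega=n^{1/3}$, $b_1(\xi)=1-b_0(\xi/\Omega)$ and $\hat P_1=b_1^2$. Since $P_1$ is a Schwartz approximate identity at scale $1/\Omega$, (4) gives

$$\sup|P_1*g-g|=O^*(n^{-5/12}).\tag{12}$$

Write $D_\Pi=\sum_id_i\delta_{s_i}$, with one term for each point in the windows. For a weight $v\ge0$ and an even filter $m$, define

$$M(s,s')=\int v(t)m(t-s)m(t-s')\,dt,\qquad Q=\sum_{i\ne i'}d_id_{i'}M(s_i,s_{i'}),\qquad q=\int v\,(m*\bar D)^2.$$

The properties of $Q$, including $EQ=q$, are collected in Lemma 15 below.

**Proof of Theorem 1, upper bound.** It suffices to treat $\mathcal F_{\rm all}$. Fix $0<a<1/6$ and $\eta>0$. Let $v_0$ be the multiple of $\phi(t)+\eta/(1+t^2)$ that satisfies $\int v_0\phi=1$. Put

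$$b(\xi)=b_0(\xi/\omega)b_1(\xi),\qquad\hat m=|\xi|^{-1/3}b,\qquad\kappa=\tfrac12(\varepsilon^2J/h)^{1/3},\qquad v=\kappa\,v_0(\cdot-Z_2),$$

$$I_n=\frac1{2\pi}\int|\xi|^{-4/3}b^2\,d\xi,\qquad B_n=\frac{\varepsilon^2I_n}{4\kappa},\qquad V_n=2\kappa^2\|v_0\|_2^2\,\|m*m\|_2^2.$$

Both $B_n$ and $V_n$ are of order $r_n$. The test rejects when

$$K*S(Z_2)-Q>z+t_n,\qquad t_n=B_n+zV_n/2+\eta r_n.$$

The left side equals $Z+g(\theta_F)+R$ with $R=A-Q$. With $\bar v=v_0*\phi$, put

$$\bar q=EQ=\kappa\int\bar v(t-\theta_F)\,(m*\bar D)(t)^2\,dt\ge0.$$

*Step 1: the drift.* Under the null, (4) and Lemma 10(i, ii) give

$$g(\theta_F)\le g(s_F)+O^*(n^{-1/4})\big(|g(s_F)|^{1/2}+n^{-1/8}\big)\le O^*(n^{-3/8})=o(r_n),$$

where we used $-x+cx^{1/2}\le c^2/4$ for $x\ge0$. Under the alternatives, $g(\theta_F)\ge h-o(r_n)$.

*Step 2: the second moment.* Apply Lemma 15 conditionally on $Z_2$. By part (i), $q=O^*(n^{-1/18})$, and $Q=O^*(n^{-1/18})$ w.o.p. Next,

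$$2\|M\|_2^2=2\kappa^2\int(v_0*v_0)(t)\,(m*m)(t)^2\,dt=V_n+o(r_n),$$

because $v_0*v_0(t)=\|v_0\|_2^2+O(t^2)$ and, by Plancherel's theorem, $\int t^2(m*m)^2=O(\omega^{-7/3})$.

We have $|Z_2|\le L/2$ w.o.p., and then the integral of $M^2$ outside $[-L,L]^2$ is $o(r_n)$. To see this, split $v$ at $|t-Z_2|=L/4$. The outer part contributes $o(r_n)$ by the norm bound in Lemma 15(ii). The inner part is negligible outside the square, since $m$ has negligible $L^2$ mass beyond $L/4$.

Lemma 15(ii) now gives $EQ^2=V_n+o(r_n+\bar q)$. Since $a<1/6$, (11) gives $EA^2=o(r_n)$. Hence

$$ER^2=V_n+o(r_n+\bar q).\tag{13}$$

*Step 3: the bias.* Define $\ell$ by $\hat\ell=|\xi|^{1/3}b/(\mathrm i\xi)$. Since $\hat P_1-\hat P=b^2$ for large $n$, we have $(\ell*m)'=P_1-P$. By $dg=-\varepsilon\bar D$, (11) and (12),

$$EA=\varepsilon\,(\ell*m*\bar D)(\theta_F)+o(r_n).$$

The function $\bar v$ is smooth and even, with $\bar v(0)=1$ and $\bar v(t)\ge c/(1+t^2)$. So $1/\bar v(t)\le1+Ct^2$. Also $\|\ell\|_2^2=I_n$ and $\int t^2\ell^2=O(\omega^{-7/3})=o(I_n)$. The Cauchy–Schwarz inequality yields

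$$|EA|\le\varepsilon\Big(\int\frac{\ell^2}{\kappa\bar v}\Big)^{1/2}\bar q^{\,1/2}+o(r_n)=(2+o(1))\sqrt{B_n\bar q}+o(r_n).\tag{14}$$

*Step 4: level and power.* Apply (10) to $R-t_n$. By Step 1, (13) and (14), the rejection probability under the null is at most

$$\alpha+\phi(z)\Big[(2+o(1))\sqrt{B_n\bar q}-(1-o(1))\bar q-B_n-\eta r_n+o(r_n)\Big].$$

Whatever the value of $\bar q$, the bracket is at most $-\eta r_n+o(r_n)$. So the level is at most $\alpha$ for large $n$.

Under the alternatives, $EA$ and $\bar q$ are $o(r_n)$. Then (10) with $x=z-h$ gives

$$e_n(\mathcal F_{\rm all})\le B_n+hV_n/2+\eta r_n+o(r_n).$$

Since $\|m*m\|_2^2\le I_n$,

$$B_n+\frac{hV_n}2\le\varepsilon^{4/3}\Big(\frac h{J\omega}\Big)^{1/3}\Big(\frac12+\frac{J\|v_0\|_2^2}4\Big)\frac1{2\pi}\int|\xi|^{-4/3}b_0^2\,d\xi.$$

Divide by $r_n$ and let $n\to\infty$. Then let $\eta\to0$, so that $J\|v_0\|_2^2\to1$, and let $b_0\downarrow\mathbf 1\{|\xi|\ge1\}$ and $a\to1/6$. By (8), $\limsup e_n(\mathcal F_{\rm all})/r_n\le C_0h^{1/3}$. □

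**Proof of Theorem 2, upper bound.** Take $0<a<(1-p)/2$, and reject when $K*S(Z_2)>z+C'n^{-p/2}\omega^{-1-p}$. For regular $F\in\mathcal F_p$, on $(-L,L)$ we have $g'(s)=-\tau\sum_jc_jF'(x_j+\tau s/\sqrt n)$, so $[g']_p=O(n^{-p/2})$. Together with $g(1)-g(0)=O^*(n^{-1/4})$, this gives $g'=O^*(n^{-1/4})$. By Lemma 10(i, ii), under the null,

$$g(\theta_F)\le g(s_F)+O^*(n^{-1/4})\big(|g(s_F)|+n^{-1/4}\big)\le O^*(n^{-1/2}).$$

The kernel $P$ is an even Schwartz approximate identity at scale $1/\omega$, so $|EA|\le Cn^{-p/2}\omega^{-1-p}$. By (11), $EA^2$ is of smaller order. Now (10) shows that the level is at most $\alpha$ for large $C'$, and that the loss is $O(n^{-p/2}\omega^{-1-p})$. □

**Proof of Theorem 3, upper bound.** Fix an alternative $F_*$ and put $\theta_*=\theta_{F_*}$. In this proof $\lambda=n^{-1/10}$ and $\omega=1/\lambda$. Take

$$\hat m=(\omega^2+\xi^2)^{-1/6}b_1,\qquad\hat\ell=(\omega^2+\xi^2)^{1/6}b_1,\qquad v(t)=\frac{\lambda^{4/3}\,\mathbf 1\{|t|\le L\}}{1+\omega|t-\theta_*|},$$

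so that $\ell*m=P_1$. By Lemma 15, $q=o(1)$, $Q=o(1)$ w.o.p., and $\mathrm{Var}\,Q=O(\lambda^4)+o(q)$.

Let $F$ be a regular null distribution, let $I$ be the interval between $\theta_*$ and $s_F$, and put $\ell_I=\ell*\mathbf 1_I$. By (12),

$$|g(\theta_*)-g(s_F)|\le\varepsilon\Big|\int\ell_I\,(m*\bar D)\Big|+o(\lambda^4).$$

Since $|\widehat{\mathbf 1_I}|\le\min\{|I|,2/|\xi|\}$, Plancherel's theorem gives $\|\ell_I\|_2^2\le C\lambda^{1/3}(1+\omega|I|)$. For $i\ge2$ we have $|\ell(s)|\le\|\hat\ell^{(i)}\|_1|s|^{-i}\le C_i\omega^{4/3}|\omega s|^{-i}$. So $|\ell_I|\le C_i\omega^{1/3}(\omega x)^{1-i}$ at distance $x\ge\lambda$ from $I$. It follows that the region $|t|>L$ is negligible and that

$$\varepsilon^2\int_{-L}^L\ell_I^2/v\le C\lambda^2(\lambda+|I|)^2.$$

By the Cauchy–Schwarz inequality, $g(\theta_*)\le g(s_F)+q/2+C\lambda^2(\lambda+|I|)^2$.

Put $\vartheta=\theta_F-\theta_*$. If $g(s_F)\le-n^{-1/5}$, then $g(\theta_*)\le0$ by the oscillation bound. Otherwise Lemma 10(i, ii) gives $|I|\le|\vartheta|+\lambda$. In both cases, with $C_1$ independent of $F$ and $F_*$,

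$$g(\theta_*)\le q/2+C_1\lambda^2\vartheta^2+C_1\lambda^4.\tag{15}$$

Now reject when

$$S(\theta_*)-Q-2C_1\lambda^2\big[(Z_2-\theta_*)^2-1\big]>z+C_2\lambda^4.$$

The left side is $Z+g(\theta_*)+R$, where $|R|=o(1)$ w.o.p. With $\bar q=q+2C_1\lambda^2\vartheta^2=o(1)$, we have $ER=-\bar q$ and $ER^2=O(\lambda^4)+o(\bar q)$. By (15), $g(\theta_*)\le\bar q/2+C_1\lambda^4$ under the null. So (10) bounds the rejection probability by

$$\alpha+\phi(z)\big[-\bar q/2-C_2\lambda^4+O(\lambda^4)+o(\bar q)\big],$$

where the implied constant is free of $C_2$ for large $n$. This is at most $\alpha$ if $C_2$ is large. Under $F_*$ we have $\vartheta=0$ and $q=o(\lambda^4)$, so the power is at least $\Phi(h-z)-O(\lambda^4)$. □

**Proof of Theorem 4.** We may assume $\delta<1/2$. Reject when $|S(0)|>z'+t_n$, where $t_n=n^{-1/2+\delta/2}$. The function $\Psi(x)=P(|Z+x|>z'+t_n)$ is even, increases with $|x|$, and has bounded second derivative. Since $W(0)$ is centered, the statistic exceeds its critical value with probability $\Psi(g(0))+O^*(n^{-1/2})$.

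If $\mathrm{MAD}(F)=\zeta$, then $g(0)=O^*(n^{-1/4})$ by Lemma 10(ii). This probability is then $\Psi(0)+O^*(n^{-1/2})\le\alpha$. Under the alternatives, $|g(0)|\ge h+O^*(n^{-1/2})$ by Lemma 10(iii), and the power bound follows. □

The last lemma supplies the properties of $Q$. Both filters used above satisfy its hypotheses.

**Lemma 15** *Let $1\le\omega\le n^{1/10}$. Let $m$ be real and even, with $\hat m$ smooth, supported in $[-\Omega,\Omega]$, and satisfying $|\hat m^{(i)}(\xi)|\le C_i(|\xi|+\omega)^{-1/3-i}$ for all $i\ge0$. Let $v\ge0$ be nonrandom, bounded and integrable, and let $F$ be regular.*

*(i) $EQ=q=O^*(n^{1/9}\|v\|_1)$, and $Q=O^*(n^{1/9}\|v\|_1)$ whenever $\Pi$ is 3-regular. If $F\in\mathcal B_n'$, then $q=O^*(n^{-1/2}\|v\|_1)$.*

*(ii) $\|M\|_2\le\|v\|_2\|m*m\|_2$, and*

$$\mathrm{Var}\,Q=2\iint_{[-L,L]^2}M^2+o(\|M\|_2^2)+O(\|v\|_\infty\,q).$$

PROOF. A dyadic partition of unity in frequency gives $m(s)=\sum_uu^{2/3}m_u(us)$. Here $u=\omega,2\omega,4\omega,\ldots$ is at most $2\Omega$, and the $m_u$ lie in a bounded subset of the Schwartz space. Hence $m$ has negligible $L^2$ mass beyond $L/4$, and

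$$\|m\|_1=O(1),\quad\|m\|_2^2=O(\Omega^{1/3}),\quad\|m'\|_1=O(\Omega^{2/3}),\quad\int|s|^{1/2}|m'(s)|\,ds=O(\Omega^{1/6}).$$

Let $\mu$ be 3-regular. Integration by parts and (4) give

$$\sup|m*D_\mu|=O^*\big(\Omega^{1/6}+n^{-1/4}\Omega^{2/3}\big)=O^*(n^{1/18}).\tag{16}$$

Next let $f\in L^2$ have spectrum in $[-\Omega,\Omega]$, so that $\|f'\|_2\le\Omega\|f\|_2$. Partition $(-L,L]$ into intervals of length about $1/\Omega$ and integrate by parts on each. By (4),

$$\Big|\int f^2d\rho_\mu-\int_{-L}^Lf^2\Big|\le O^*(n^{-1/4}\Omega^{-1/2})\big(\Omega\|f\|_2^2+2\|f\|_2\|f'\|_2\big)=O^*(n^{-1/12})\|f\|_2^2.\tag{17}$$

We use the standard moment formulas for Poisson U-statistics (see Reitzner and Schulte, 2013). For a Poisson process with finite mean measure $\mu$ and a bounded symmetric kernel $\Gamma$, the sum of $\Gamma$ over ordered pairs of points with distinct indices has mean $\iint\Gamma\,d\mu\,d\mu$ and variance $4\int(\int\Gamma\,d\mu)^2d\mu+2\iint\Gamma^2d\mu\,d\mu$. Thus $EQ=q$ and

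$$\mathrm{Var}\,Q=4\int f^2d\rho+2\iint M^2\,d\rho\,d\rho,\qquad f=m*\big(v\cdot(m*\bar D)\big).$$

For (i), write $Q=\int v(t)\big[(m*D_\Pi)(t)^2-\int m(t-s)^2\rho_\Pi(ds)\big]dt$, and apply (16) and (17). The general bound on $q$ also follows from (16). For $F\in\mathcal B_n'$, use Lemma 10(iii) and $\|m\|_1=O(1)$.

For (ii), the norm bound follows from $\|M\|_2^2=\iint v(t)v(t')\,(m*m)(t-t')^2\,dt\,dt'$ and the Cauchy–Schwarz inequality. By (17), $\int f^2d\rho\le2\|f\|_2^2\le2\|m\|_1^2\|v\|_\infty q$. Finally, $M$ has spectrum in $[-\Omega,\Omega]$ in each variable, so two applications of (17) give the stated form of the second term. □
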